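# Termination Time of the Finite Newton Method for Lagrangian Support Vector Machines on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite Newton method of Fung and Mangasarian minimizes the implicit Lagrangian of a support vector machine exactly, and was reported to do so in 6 or 7 iterations. We determine the number of iterations for a linear classifier on $m$ points with $n$ independent standard Gaussian features and a bounded number of light-tailed informative ones. The method starts at the origin, and $n/m$ must exceed a sufficiently large constant. For fixed algorithm parameters, with probability tending to one as $m\to\infty$, the number of iterations is
$$1+\Big\lceil \log_{3/2}\frac{2m\log m}{n}+O\big(\sqrt{m/n}\,\big)\Big\rceil_+ ,$$
and is confined to two consecutive integers. Hence termination within $k$ iterations has a sharp threshold at $n=2(2/3)^{k-1}m\log m$, for every $k\ge1$. When $n/m$ is a large constant, the method takes $\log\log m/\log(3/2)+O(1)$ iterations.

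**Keywords** *Lagrangian support vector machines, Newton method, finite termination, sharp thresholds, Wishart matrices*

## 1 Introduction

This paper computes the time at which the finite Newton method of Fung and Mangasarian [9] stops on high dimensional Gaussian data. The method minimizes the implicit Lagrangian [15, 16] of a support vector machine (SVM), and is intended mainly for problems with many more features than points. The termination proof in [9] gives no iteration count. We ask how many features are needed for it to stop after two iterations, or three, or any given number.

Consider $m$ points with $n$ standard Gaussian features and boundedly many light-tailed informative ones, and start at the origin. We show that the dimensions needed for termination within $1,2,3,4,\dots$ iterations are asymptotically
$$2\,m\log m,\quad \tfrac43\,m\log m,\quad \tfrac89\,m\log m,\quad \tfrac{16}{27}\,m\log m,\ \dots$$
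They come from one formula, which holds whenever $n/m$ exceeds a large constant.

The first term of this sequence is essentially known. Termination in one iteration means that every point is a support vector. That phenomenon was studied in [18, 12], and Ardeshir, Sanford and Hsu [1] located its threshold at $2m\log m$ for the hard margin SVM without a bias term. To our knowledge the later thresholds and the general formula are new.

With unit steps, the method is the primal-dual active set method [11], also known as block principal pivoting [13]. It converges locally superlinearly, but can cycle on general P-matrix problems [4]. Classical probabilistic analysis of complementarity problems, such as Todd's quadratic bound [19], treats methods that make one pivot at a time.

Superlinear rates on random data are known for alternating minimization in mixed regression [10] and phase retrieval [7]. In particular, [7] obtains the sharp exponent $3/2$. Both works draw a fresh sample at each iteration. The state evolution of [6] allows the data to be reused, but concerns Lipschitz and smooth saddle point updates. Here the update is discontinuous, the matrix is reused an unbounded number of times, and a single point can decide termination. We follow the conditioning idea of [5, 3]. Conditioning on a linear solve produces a determinant, as in the Kac–Rice formula [2], and we show that this determinant is harmless.

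Section 2 gives the data model and the algorithm. Section 3 describes a Newton step conditionally on all earlier ones. Section 4 states and proves the termination theorem, and Section 5 concludes.

Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, and $A_j$ is row $j$ of $A$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $x_+:=\max\{x,0\}$ componentwise. For an index set $S$, $I_S$ is the diagonal projection onto the coordinate subspace $R^S$. Logarithms without a base are natural. The positive constants $C,c$, and those in $O(\cdot)$, may change from line to line. In the proofs they depend only on the numbers $n_0,b$ of Assumption 2.2.

## 2 Linear Classification with Gaussian Features

Let the rows of $A$ be the $m$ data points, and let the diagonal matrix $D$ hold their labels $\pm1$. The dual SVM problem of [9] is
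$$\min_{u\ge0}\ \tfrac12u'Qu-e'u,\qquad Q:=\frac I\nu+HH',\qquad H:=D[A\ \ {-e}].$$
For $\alpha>\|Q\|$, its solution is the unconstrained minimizer of the implicit Lagrangian
$$L(u):=\tfrac12u'Qu-e'u+\tfrac1{2\alpha}\big(\|(Qu-e-\alpha u)_+\|^2-\|Qu-e\|^2\big).$$
Put
$$h(u):=\min\{Qu-e,\alpha u\},\qquad S(u):=\{j:(Qu-e)_j\le\alpha u_j\},\qquad \partial h(u):=I_{S(u)}Q+\alpha I_{S(u)^c}.$$
Then $\nabla L=(I-Q/\alpha)h$, and the generalized Hessian is $\partial^2L=(I-Q/\alpha)\partial h$. Ties are broken as in [9, Code 5.1].

**Algorithm 2.1 Finite Newton Method [9]** *Fix $\delta\in(0,\frac12)$. While $h(u^k)\ne0$:*

*(i) Solve $\partial h(u^k)w=-h(u^k)$.*

*(ii) Set $u^{k+1}=u^k+\lambda w$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ with $L(u^k)-L(u^k+\lambda w)\ge-\delta\lambda\nabla L(u^k)'w$.*

The **termination time** $T$ is the number of linear systems solved, in exact arithmetic.

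**Assumption 2.2 Data and Parameters** *The numbers $n_0\ge0$, $b\ge1$, $\alpha_0>1$ and $\delta$ are fixed.*

*(i) $A=[A^0\ A^1]$. The labels and $A^0\in R^{m\times n_0}$ are deterministic, and $A^1\in R^{m\times n}$ has independent standard Gaussian entries.*

*(ii) The matrix $B:=D[A^0\ \ {-e}]$ satisfies $\sum_j\exp(\|B_j\|^2/b^2)\le2m$.*

*(iii) $\nu\ge1/n$, $\alpha=\alpha_0\|Q\|$ and $u^0=0$.*

The code of [9] uses $u^0=0$ and $\alpha_0=1.1$. By rotating the features and conditioning on $(A^0,D)$, the model covers isotropic Gaussian points labeled by any rule based on $n_0$ fixed linear forms. It also covers two Gaussian classes with identity covariance and means of bounded norm. In both cases (ii) holds, for a suitable $b$, with probability tending to one.

Define
$$q:=n+\frac1\nu,\quad N:=\frac{q^2}n,\quad \kappa:=\frac Nm,\quad \sigma:=\frac1{\sqrt\kappa},\quad \theta:=\log_{3/2}\frac{2m\log m}{N}. \tag{1}$$
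Thus $n\le N\le4n$, and $N=n+O_\nu(1)$ for fixed $\nu$. With $G:=DA^1$ and the Wishart matrix $W:=GG'$, we have
$$Q=q(I+X),\qquad X:=(W-nI+BB')/q .$$
Assumption 2.2(ii) implies $\|B\|_F^2\le b^2m$.

We next rewrite the iteration with unit steps. Let $S_k:=S(u^k)$ and $S_{-1}:=\emptyset$. A unit step makes $Qu^{k+1}-e$ vanish on $S_k$ and $u^{k+1}$ vanish off $S_k$. Hence $x^k:=qu^k$ and $z^k:=x^k-(Qu^k-e)=e-Xx^k$ satisfy
$$z^0=e,\qquad S_k=\{j:z^k_j\ge0\},\qquad z^{k+1}=(I+XI_{S_k})^{-1}e,\qquad x^{k+1}=I_{S_k}z^{k+1}. \tag{2}$$
Define the set of exchanged indices, the residual, and its scale by
$$J_k:=S_k\triangle S_{k-1},\qquad y^k:=I_{J_k}|z^k|,\qquad \epsilon_k:=\|y^k\|/\sqrt N .$$
Then $h(u^k)=0$ exactly when $y^k=0$. Also $y^0=e$ and $\epsilon_0=\sigma$. The increments $d^k:=x^{k+1}-x^k$ and $\Delta^k:=z^{k+1}-z^k$ obey
$$\Delta^k=-Xd^k,\qquad d^k=y^k+I_{S_k}\Delta^k,\qquad |z_j^k|+|z_j^{k+1}|=|\Delta^k_j|\ \text{ for } j\in J_{k+1}. \tag{3}$$
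In particular $d^k=(I+I_{S_k}X)^{-1}y^k$ and $\|y^{k+1}\|\le\|X\|\,\|d^k\|$.

**Proposition 2.3 Acceptance of Unit Steps** *If $\|X\|\le\frac13$ and $\|X\|^2\le(\frac12-\delta)(\alpha_0-1)/\alpha_0^2$, then every stepsize of Algorithm 2.1 equals one.*

**Proof** Suppose the earlier steps were unit steps, so that $w=d^k/q$. The condition number of $Q$ is at most 2. Therefore
$$\Theta:=-\nabla L(u^k)'w=w'\partial^2L(u^k)w\ge w'Q(I-Q/\alpha)w\ge\tfrac12(1-1/\alpha_0)\|Q\|\|w\|^2 .$$
The quadratic piece of $L$ selected by $S_k$ decreases by $\Theta/2$ along the step. At $u^k+w$, the function $L$ exceeds that piece by at most
$$\frac\alpha2\sum_{j\in S_k}\big((-u^k_j-w_j)_+\big)^2\le\frac{\alpha\|y^{k+1}\|^2}{2q^2}\le\frac\alpha2\|X\|^2\|w\|^2\le(\tfrac12-\delta)\Theta .$$
So $L$ decreases by at least $\delta\Theta$. □

It remains to analyze iteration (2).

## 3 Conditional Distribution of a Newton Step

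We use Chernoff's bound, the coarea formula and three standard facts.

* **(G1)** The singular values of a standard Gaussian $m_1\times m_2$ matrix, $m_1\le m_2$, lie within $\sqrt{m_1}+t$ of $\sqrt{m_2}$ with probability at least $1-2\exp(-t^2/2)$ [8, Theorem II.13].
* **(G2)** A $K$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathrm E\exp(t(f-\mathrm Ef))\le\exp(t^2K^2/2)$ [14].
* **(G3)** Let $U\in R^{m\times k}$ have fixed orthonormal columns, and let $\Pi:=I-UU'$. Given $WU$, the matrix $W-WU(U'WU)^{-1}U'W$ is distributed as $\Pi\tilde G\tilde G'\Pi$, where $\tilde G\in R^{m\times(n-k)}$ is standard Gaussian [17, Theorem 3.2.10].

Throughout, $m$ is large and $\kappa\ge\kappa_*$, a sufficiently large constant. By (G1) there is a constant $C_0$ for which
$$\mathcal E:=\{\|X\|\le C_0\sigma\}$$
has probability at least $1-2\exp(-m/2)$. Proposition 2.3 applies on $\mathcal E$. From now on, $\Pr$ denotes probability conditioned on the larger convex set $\mathcal K:=\{\|X\|<\frac1{10}\}$. This changes probabilities by $o(1)$. On $\mathcal K$ we have $\|W/n-I\|\le\frac14$, and the density of $X$ is proportional to
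$$\varphi(X):=(\det W)^{(n-m-1)/2}\exp(-\tfrac12\operatorname{tr}W).$$

Except in Lemma 3.4(ii), this section assumes $\kappa\le3\log m$ and $k\le3\log\log m$.

The **history** at time $k$ is $(z^1,\dots,z^k)$. When $d^0,\dots,d^{k-1}$ are linearly independent, let $U=U^k$ be their Gram–Schmidt orthonormalization, and put
$$\Pi:=I-UU',\qquad Y=Y^k:=[\,B/\sqrt n\ \ \ U\ \ \ XU\,],\qquad \eta_k:=\|I_{J_k}Y^k\|_F .$$
By (3), the history determines all of these. Call such a history **regular** if
$$y^k\ne0,\qquad \|XU\|\le C_0\sigma,\qquad |S_k|\ge m/2,\qquad \eta_k\le2b\sigma .$$
The empty history at time $0$ is regular. Let $\mathcal A_k$ be the affine space of symmetric matrices $X$ with $Xx^i=e-z^i$ for $1\le i\le k$.

**Lemma 3.1 Conditional Density** *Given a history with independent $d^0,\dots,d^{k-1}$, the matrix $X$ has a density on $\mathcal A_k\cap\mathcal K$ proportional to*
$$\varphi(X)\prod_{i<k}\det(I+XI_{S_i}). \tag{4}$$

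**Proof** A matrix in $\mathcal K$ produces the given history if and only if it lies in $\mathcal A_k$, because the systems (2) have unique solutions. The claim is clear for $k=0$. Assume it for $k$, and put $F:=I+XI_{S_k}$.

The matrix $F'U=U+I_{S_k}XU$ is constant on $\mathcal A_k$. Hence $X\mapsto z^{k+1}=F^{-1}e$ takes values in the fixed affine space $\{z:(F'U)'z=U'e\}$, whose direction space we call $\mathcal T$. For a symmetric $V$ with $VU=0$, its derivative is
$$V\longmapsto-F^{-1}V\,\Pi x^{k+1}. \tag{5}$$
Independence of $d^0,\dots,d^k$ means $\Pi x^{k+1}\ne0$. In that case $V\mapsto V\Pi x^{k+1}$ is onto the range of $\Pi$, with a Jacobian that depends only on $z^{k+1}$.

The map $F$ sends $\mathcal T$ onto the range of $\Pi$, so it is block triangular in orthonormal bases adapted to these two subspaces. Thus $F^{-1}:\operatorname{range}\Pi\to\mathcal T$ has Jacobian $\det(U'FF'U)^{1/2}/\det F$. The Jacobian of (5) is therefore a constant multiple of $1/\det F$ on each fiber. The coarea formula gives (4) for $k+1$. □

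Let $\Pr^0$ be the law on $\mathcal A_k$ described by (G3). It has no determinant factors and no restriction to $\mathcal K$. Write $Z:=(X-BB'/q)U$ and $\tilde X:=(\tilde G\tilde G'-nI)/q$. Under $\Pr^0$,
$$X=\frac{BB'}q+ZU'+UZ'-U(U'Z)U'+\Pi Z\Big(\frac nqI+U'Z\Big)^{-1}Z'\Pi+\Pi\tilde X\Pi . \tag{6}$$
For a regular history, $\|Z\|\le C\sigma$. Moreover, $Z$ and $\Pi Z$ equal $Y$ times matrices of bounded norm. Expanding $\Pi\tilde X\Pi$ and using (G1), we find that with $\Pr^0$-probability at least $1-2\exp(-m/2)$,
$$\|\tilde X\|+\|X\|\le C\sigma,\qquad X=\tilde X+\hat Y\Omega\hat Y',\qquad \hat Y:=[\,Y\ \ \tilde XU\,],\qquad \|\Omega\|+\|\hat Y\|\le C. \tag{7}$$

**Lemma 3.2 Removal of the Determinants** *For a regular history and any event $\mathcal B$, possibly involving additional independent randomness,*
$$\Pr(\mathcal B\mid\text{history})\le4\exp(2k^2)\,{\Pr}^0(\mathcal B)^{1/2}.$$

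**Proof** The function $f:=\sum_{i<k}\log\det(I+XI_{S_i})$ is $2k\sqrt m$-Lipschitz on $\mathcal K$ in the Frobenius norm. When $X\in\mathcal K$ we have $\|\Pi\tilde G\|^2\le\|W\|\le2n$. On this set of matrices $\tilde G$, formula (6) is $3/\sqrt n$-Lipschitz, so $f$ is $k$-Lipschitz in $\tilde G$.

Extend $f$ to all $\tilde G$ with the same Lipschitz constant, and subtract its mean. By (7), $\Pr^0(\mathcal K)\ge\frac12$. Cauchy–Schwarz and (G2) give
$$\mathrm E^0[\exp(f)1_{\mathcal B}]\le\exp(k^2)\,{\Pr}^0(\mathcal B)^{1/2},\qquad \mathrm E^0[\exp(f)1_{\mathcal K}]\ge\frac{{\Pr}^0(\mathcal K)^2}{\mathrm E^0\exp(-f)}\ge\tfrac14\exp(-k^2/2).$$
Divide and apply Lemma 3.1. □

The next result says that a Newton step adds fresh Gaussian noise of size $\epsilon_k$ to each coordinate, together with a drift that we can bound pointwise. Let $\Phi$ be the standard Gaussian measure on the line.

**Proposition 3.3 One Newton Step** *Fix a regular history and at most three index sets on which $|z^k_j|\le m\epsilon_k$. With conditional probability at least $1-m^{-1/3}$, there are vectors $a,s,g$ and $r\ge0$ with the following properties.*

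*(i) For all $j$, $\ \Delta_j^k=a_j+s_jg_j$, $\ s_j=(1+O(\sigma))\epsilon_k$, and*
$$|a_j|\le C\sigma y^k_j+C\eta_k\|y^k\|\,\|Y_j\|+\epsilon_kr_j .$$

*(ii) $\|r\|^2\le\log^8m$ and $\sum_j\exp(g_j^2/8)\le2m$.*

*(iii) Put $v_j:=(z_j^k+a_j)/s_j$. For each chosen set $\mathcal I$ and every interval $\mathcal R$, with $\mu:=\sum_{j\in\mathcal I}\Phi(\mathcal R-v_j)$,*
$$\tfrac12\mu-\log^8m\le\#\{j\in\mathcal I:z_j^{k+1}/s_j\in\mathcal R\}\le2\mu+\log^8m .$$

*These vectors are functions of the history at time $k+1$ and of auxiliary randomness independent of $X$.*

**Proof** By Lemma 3.2, it suffices to obtain failure probability $O(1/m)$ under $\Pr^0$. We drop the index $k$.

*Symmetry.* Let $\mathcal V$ be spanned by the restrictions to $S$ and to $S^c$ of $y$, $z$ and the columns of $Y$. Its dimension is $O(\log\log m)$. Put
$$\mathcal W_1:=R^S\cap\mathcal V^\perp,\qquad \mathcal W_2:=R^{S^c}\cap\mathcal V^\perp,\qquad m_i:=\dim\mathcal W_i.$$
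If $m_2<\log^2m$, absorb $\mathcal W_2$ into $\mathcal V$, so that $m_2=0$. In either case $\dim\mathcal V\le2\log^2m$ and $m_1\ge m/3$. Let $\Pi^0,\Pi^1,\Pi^2$ be the projections onto $\mathcal V,\mathcal W_1,\mathcal W_2$.

By (6), the law of $X$ is invariant under conjugation by orthogonal maps of $\mathcal W_1$ and of $\mathcal W_2$. These maps fix $y$ and commute with $I_S$. By (3), the directions of $\Pi^1\Delta$ and $\Pi^2\Delta$ are therefore independent and uniform. (Give a zero vector an independent uniform direction.) Take an independent standard Gaussian vector $\bar g$, and set
$$g:=\Pi^0\bar g+\sum_{i\in\{1,2\}:\,m_i>0}\|\Pi^i\bar g\|\frac{\Pi^i\Delta}{\|\Pi^i\Delta\|}.$$
Then $g$ is standard Gaussian. Let $s_j:=\|\Pi^i\Delta\|/\|\Pi^i\bar g\|$, with $i=1$ on $S$ and $i=2$ on $S^c$. If $m_2=0$, take $s_j:=\epsilon$ on $S^c$. We obtain $\Delta_j=a_j+s_jg_j$, where
$$a:=\Pi^0\Delta-\operatorname{diag}(s)\Pi^0\bar g\in\mathcal V .$$

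*Two estimates for $\tilde X$.* Put $R:=(I+\tilde XI_S)^{-1}$ and $M:=R\tilde X=\tilde XR'$, so that $R=I-MI_S$. We claim that, with probability $1-O(1/m)$,
$$\|\Pi^0(M-\tau)\Pi^0\|\le\frac{C\log^3m}{\sqrt N}, \tag{8}$$
$$\|\Pi^iM\xi\|=(1+O(\sigma))\sqrt{m_i/N}\,\|\xi\|\qquad(\xi\in\mathcal V,\ i=1,2). \tag{9}$$
Here $\tau$ is the expectation of $M$ conditioned on $\|\tilde X\|\le C\sigma$. By orthogonal invariance, $\tau=\tau_1I_S+\tau_2I_{S^c}$ with $|\tau_i|\le C\sigma$.

For two values of $\tilde G$, the corresponding matrices satisfy $M-\bar M=R(\tilde X-\bar{\tilde X})\bar R'$. So $M$ is $C/\sqrt N$-Lipschitz in $\tilde G$ on the conditioning event. Extend each entry of $M$, in an orthonormal basis of $\mathcal V$, to a bounded function with the same Lipschitz constant. Its mean differs from the entry of $\tau$ by $O(\exp(-m/2))$. By (G2), all these entries deviate by at most $C\log m/\sqrt N$ with the required probability. This proves (8).

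For (9) with $i=2$ and $m_2>0$, let $x:=R'\xi$. The equation $x+I_S\tilde Xx=\xi$ shows that $x\perp\mathcal W_2$ and that $x$ depends on $\tilde G$ only through $(I-\Pi^2)\tilde G$. Hence
$$\Pi^2M\xi=(\Pi^2\tilde G)(\tilde G'x)/q,\qquad \|\tilde G'x\|=(1+O(\sigma))\sqrt n\,\|\xi\| .$$
The vectors $\tilde G'x$ fill a subspace of dimension at most $\dim\mathcal V$ that is independent of $\Pi^2\tilde G$. By (G1), $\Pi^2\tilde G$ multiplies all lengths in this subspace by $\sqrt{m_2}+O(\sqrt{\log m})$. This is $(1+O(\sigma))\sqrt{m_2}$, since $\sigma\ge(3\log m)^{-1/2}$.

For $i=1$, the same argument with $x=\xi$ applies to $\Pi^1\tilde X\xi$. The difference $\|M-\tilde X\|\le C\sigma^2$ is admissible because $\sqrt{m_1/N}\ge\sigma/2$.

*The low rank part.* Assume (7), and split $\Omega\hat Y'd$ as $(c_1,c_2)$ according to the two blocks of $\hat Y$. From (3),
$$\Delta=-My-R\hat Y\Omega\hat Y'd=-M\hat y-Yc_1,\qquad \hat y:=y-I_SYc_1+Uc_2\in\mathcal V. \tag{10}$$
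The resolvent identity gives
$$d=R'y-(I+I_SX)^{-1}I_S\hat Y\Omega\hat Y'R'y,$$
so $\|(c_1,c_2)\|\le C\|\hat Y'R'y\|$. The two blocks of $\hat Y'R'y$ are $Y'y-(I_SY)'My$ and $U'My$. Replace $M$ by $\tau$ in both, using (8). Since $y$ and $\tau y$ are supported on $J_k$, we get
$$\|(c_1,c_2)\|\le C\eta_k\|y\|+C\epsilon\log^3m. \tag{11}$$
In particular $\|\hat y\|=(1+O(\sigma))\|y\|$.

With probability $1-O(1/m)$, we have $\|\Pi^0\bar g\|\le C\log m$ and $\|\Pi^i\bar g\|=(1+O(\sigma))\sqrt{m_i}$ for $i=1,2$. Then (9) and (10) give the estimate for $s_j$. By (8) and (10),
$$\|a+\tau\hat y+Yc_1\|\le C\epsilon\log^3m,\qquad |(\tau\hat y+Yc_1)_j|\le C\sigma y_j+C\|(c_1,c_2)\|\,\|Y_j\| .$$
Insert (11) and use $\|Y\|_F\le C\sqrt{k+1}$. The least $r\ge0$ satisfying (i) then has $\|r\|\le\log^4m$. The bound on $g$ in (ii) follows from Chebyshev's inequality.

*Counting.* We have $z_j^{k+1}/s_j=v_j+g_j$, where $v\in\mathcal V$ and $\|I_{\mathcal I}v\|\le m^2$. For a deterministic $v$ and a fixed interval, Chernoff's bound gives (iii) with additive error $\log^4m$, except with probability $2\exp(-c\log^4m)$.

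Take a union bound over an $m^{-2}$-net of the ball of radius $m^2$ in $I_{\mathcal I}\mathcal V$, and over endpoints that are infinite or lie in an $m^{-2}$-grid of $[-2m^2,2m^2]$. There are $\exp(O(\log^3m))$ choices. The count for any other $v$ and interval lies between two of these counts, whose means are $\mu+O(1/m)$. Thus (iii) holds for all such $v$ simultaneously, including the random one. □

The additive errors in (iii) prevent it from showing that a set is empty. For the last iteration we use the following bounds. The second is the leave-one-out calculation of [12, 1].

**Lemma 3.4 Coordinates near Zero** *Let $0\le t\le1$.*

*(i) For a regular history and an index $j$ with $\|U_j\|\le\frac14$,*
$$\Pr(|z_j^{k+1}|\le t\epsilon_k,\ \mathcal E\mid\text{history})\le Ct .$$

*(ii) For any $\kappa\ge\log m$ and any $j$,*
$$\Pr(z_j^1<0,\ \mathcal E)\le\exp(-\tfrac\kappa2+C\sqrt\kappa),\qquad \Pr(|z_j^1|\le t\sigma,\ \mathcal E)\le t\exp(-\tfrac\kappa2+C\sqrt\kappa).$$

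**Proof** (i) Let $\xi_1,\xi_2$ be the unit vectors along the column $\Pi_{\cdot j}$ and along $\Pi y^k$. Put $V:=\xi_1\xi_2'+\xi_2\xi_1'$. Then $VU=0$ and $\|V\|_F\le2$. Since $\|U'y^k\|\le\eta_k\|y^k\|$,
$$(Vy^k)_j=\|\Pi_{\cdot j}\|\,\|\Pi y^k\|\,\big(1+(\xi_1'\xi_2)^2\big)\ge\tfrac34\|y^k\| .$$
Condition further on the line $\{X+\lambda V:\lambda\in R\}$, which meets $\mathcal E$ in an interval. On that interval, (3) and (5) show that the derivative of $z_j^{k+1}$ is
$$-(Vy^k)_j+O(\sigma\|y^k\|)\le-\tfrac12\|y^k\|.$$
So the event occupies a set of $\lambda$ of length at most $4t/\sqrt N$.

Within $\mathcal K$, the logarithm of (4) has second derivative at least $-CN$ along the line. Thus, on one side of any point of $\mathcal E$, the density stays above a constant fraction of its value for a distance $1/\sqrt N$. The normalized density is therefore at most $C\sqrt N$ on $\mathcal E$, which proves (i).

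(ii) Let $X^{(j)}$ be $X$ without row and column $j$, and let $\xi$ be row $j$ without its diagonal entry. Block elimination gives
$$z^1_j=\big((I+X)^{-1}\big)_{jj}\,(1-\xi x),\qquad x:=(I+X^{(j)})^{-1}e .$$
On $\mathcal E$, the first factor lies in $[\frac12,2]$ and $\|X^{(j)}\|\le C_0\sigma$. At the cost of a factor 2, work under the unconditioned law, and fix the other rows of $G$ subject to this bound on $X^{(j)}$.

Then $\xi x$ is Gaussian, with standard deviation between $\sigma/2$ and $\sigma(1+C\sigma)$. Its mean is $O(\sigma^2\|B_j\|)=O(\sigma)$, because $\|B_j\|\le b\sqrt{\log 2m}$. The two claims follow from the Gaussian tail beyond $1$ and the Gaussian density on $[1-2\sigma,1+2\sigma]$. □

These estimates can now be iterated up to the last step.

## 4 Termination Time of the Finite Newton Method

The following heuristic explains the theorem. Suppose a step moves each coordinate by about $\epsilon$ and carries a fraction $f$ of them across zero. The new residual has norm about $\epsilon\sqrt{fm}$. Apart from a factor $\sigma$, the next step then moves each coordinate by about $\epsilon\sqrt f$, and so carries a fraction $f^{3/2}$ across zero. The first fraction is about $\exp(-\kappa/2)$, and the method stops when the fraction falls below $1/m$.

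**Theorem 4.1 Termination Time** *Let Assumption 2.2 hold, with $N,\sigma,\theta$ as in (1). There are constants $C_*=C_*(n_0,b)$ and $\kappa_*=\kappa_*(n_0,b,\alpha_0,\delta)\ge16C_*^2$ with the following property. If $N\ge\kappa_*m$, then with probability tending to one as $m\to\infty$, uniformly in $n,\nu,A^0$ and $D$:*

*(i) Every stepsize of Algorithm 2.1 equals one.*

*(ii) The termination time satisfies*
$$1+\lceil\theta-C_*\sigma\rceil_+\ \le\ T\ \le\ 1+\lceil\theta+C_*\sigma\rceil_+ .$$
*The two bounds differ by at most one.*

*(iii) For all integers $0\le k<\theta-C_*\sigma$,*
$$|J_{k+1}|=m\exp\Big(-\big(\tfrac32\big)^k\frac N{2m}\,(1+O(\sigma))\Big).$$

**Proof** We work on $\mathcal E$, so (i) follows from Proposition 2.3. Note that $C_*\sigma\le\frac14$.

Suppose first that $\theta\le-C_*\sigma$. Then $\log m=\frac\kappa2(\frac32)^\theta\le\frac\kappa2-C_*\sqrt\kappa/6$. For large $C_*$, Lemma 3.4(ii) and a union bound give $J_1=\emptyset$ with probability $1-o(1)$, so $T=1$.

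From now on $\theta>-C_*\sigma$. Hence $\kappa\le3\log m$ and $\theta+3\le3\log\log m$, so Section 3 applies.

*Step 1: Deterministic scales.* Let $C_1$ be a large constant, chosen before $C_*$ and $\kappa_*$. Define
$$p:=\exp(-\kappa/2),\qquad\rho:=\exp(C_1\sqrt\kappa),\qquad\Lambda_k:=\rho^{k+1},\qquad\ell:=\log^{40}m,$$
$$f_0^\pm:=p\rho^{\pm1},\qquad f_{k+1}^\pm:=\Lambda_{k+2}^{\pm2}(f_k^\pm)^{3/2},\qquad F_k:=\max\{f_k^+,\ell^2/m\}.$$
The series $\sum_k(k+3)(2/3)^k$ converges, so
$$\log f_k^\pm=-(\tfrac32)^k\tfrac\kappa2\,(1+O(\sigma))=-(\tfrac32)^{k-\theta}(1+O(\sigma))\log m. \tag{12}$$
For large $\kappa_*$ and $m$, the sequences $f_k^\pm$ decrease. In the range $0\le k\le\theta+3$ we also have
$$\Lambda_{k+2}=m^{o(1)},\qquad \Lambda_{k+2}^2F_k^{1/2}\le\tfrac12,\qquad \exp(-\Lambda_k)\le f_k^-/\rho,\qquad \sum_kF_k\le\tfrac16. \tag{13}$$
It follows that $\Lambda_{k+2}^2F_k^{3/2}\le F_{k+1}$, and that
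$$\omega_k:=m\exp(-\Lambda_k)+\ell\le mF_k/4 .$$

*Step 2: The induction.* We apply Proposition 3.3 at successive times $k\le\theta+2$, as long as $y^k\ne0$. The total failure probability is $o(1)$, and we assume that no application fails. Earlier auxiliary randomness may be added to the history, since it is independent of $X$.

Let $g^k,r^k$ be the vectors obtained at time $k$, and define
$$\psi_j^0:=2\|B_j\|,\qquad \zeta^k_j:=\psi_j^k+|g_j^k|+r_j^k,\qquad \psi_j^{k+1}:=40\,\zeta_j^k .$$
Then $\psi_j^k$ is at most $120^k$ times the largest of $2\|B_j\|$ and the $|g_j^i|,r_j^i$ with $i<k$. By Assumption 2.2(ii) and Proposition 3.3(ii), for $k\ge1$,
$$\max_j\psi_j^k\le\ell,\qquad \sum_{j:\ \psi_j^k>\Lambda_k}(\psi_j^k)^2\le\omega_k. \tag{14}$$
Indeed, the vectors $r^i$ contribute at most $120^{2k}k\log^8m\le\ell$ to the sum. The others contribute at most $C(k+1)120^{2k}m\exp(-c\Lambda_k^2/120^{2k})\le m\exp(-\Lambda_k)$.

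For $k\ge1$ put
$$\mathcal I_k^+:=\{j:|z_j^k|\le\Lambda_{k+1}\epsilon_k\},\qquad \mathcal I_k^-:=\{j:|z_j^k|\le\epsilon_k,\ \psi_j^k\le\Lambda_k\}.$$
We prove the following statements by induction, as long as $y^k\ne0$.

* **(a)** The history is regular, and $\eta_k\le\sigma/\Lambda_k$ if $k\ge1$.
* **(b)** $\|y^k\|\,\|Y_j^k\|\le|z_j^k|+\epsilon_k\psi_j^k$ for all $j$.
* **(c)** $|\mathcal I_k^+|\le mF_k$ if $k\ge1$.
* **(d)** $|\mathcal I_k^-|\ge mf_k^-$ if $k\ge1$ and $mf_k^-\ge\ell^2$.

They hold for $k=0$. Assume them at time $k$. In Proposition 3.3 choose the sets $\mathcal I_k^+$, $\mathcal I_k^-\cap S_k$ and $\mathcal I_k^-\setminus S_k$ if $k\ge1$, and the set of all indices if $k=0$.

*Step 3: Pointwise bounds.* Proposition 3.3(i), together with (a) and (b), gives
$$|a_j|\le C\sigma|z_j^k|+C\eta_k\epsilon_k\psi_j^k+\epsilon_kr_j^k,\qquad |\Delta_j^k|\le\tfrac12|z_j^k|+2\epsilon_k\zeta^k_j. \tag{15}$$
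The triangle inequality and (3) then yield
$$\begin{aligned}&|z_j^k|\le2|z_j^{k+1}|+4\epsilon_k\zeta_j^k&&\text{for all } j,\\ &|z_j^k|\le4\epsilon_k\zeta_j^k,\quad |z_j^{k+1}|\le2\epsilon_k\zeta_j^k&&\text{for } j\in J_{k+1}.\end{aligned} \tag{16}$$

Since $\|d^k-y^k\|\le C\sigma\|y^k\|$ and $\|U'y^k\|\le\eta_k\|y^k\|$, we have $\|U'd^k\|\le\frac14\|y^k\|$ and $\|\Pi d^k\|\ge\frac12\|y^k\|$. Thus $d^0,\dots,d^k$ are independent. The two new columns of $Y^{k+1}$ are
$$\frac{d^k-UU'd^k}{\|\Pi d^k\|}\qquad\text{and}\qquad\frac{-\Delta^k-XUU'd^k}{\|\Pi d^k\|}.$$
Using $|d_j^k|\le|z_j^k|+|\Delta_j^k|$, and then (b) and (15), we obtain
$$\|y^k\|\,\|Y_j^{k+1}\|\le3\|y^k\|\,\|Y_j^k\|+2|z_j^k|+4|\Delta_j^k|\le7|z_j^k|+11\epsilon_k\zeta_j^k. \tag{17}$$
By (16), the right side is at most $14|z_j^{k+1}|+\epsilon_k\psi_j^{k+1}$. Multiplying by $\epsilon_{k+1}/\epsilon_k\le C\sigma\le\frac1{14}$ proves (b) at time $k+1$. From (16) and (17) we also get
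$$\|Y_j^{k+1}\|\le\psi_j^{k+1}/\sqrt N,\qquad y_j^{k+1}\le\epsilon_k\psi_j^{k+1}\qquad(j\in J_{k+1}). \tag{18}$$

*Step 4: Counts.* For $0\le t\le1$, let $\mathcal N(t):=\{j:|z_j^{k+1}|\le t\epsilon_k\}$. We claim that
$$|J_{k+1}|\le3mF_k,\qquad |\mathcal N(t)|\le Ct\,mF_k+\tfrac12mF_{k+1}. \tag{19}$$
If $mf_k^-\ge\ell^2$, we also claim that
$$\#\{j:y_j^{k+1}\ge\epsilon_k/2\}\ge c\,mf_k^-,\qquad |\mathcal N(t)|\ge ct\,mf_k^--\ell. \tag{20}$$

Let $k\ge1$. By (16),
$$J_{k+1}\cup\mathcal N(1)\subseteq\mathcal I_k^+\cup\{j:\psi_j^{k+1}>\Lambda_{k+1}\}. \tag{21}$$
The last set has at most $\omega_{k+1}$ elements. Now (19) follows from (c) and Proposition 3.3(iii) with $\mathcal R=[-2t,2t]$.

If $mf_k^-\ge\ell^2$, then by (d) at least $mf_k^-/2$ indices of $\mathcal I_k^-$ have $r_j^k\le1$. For these indices, (a) and (15) give $|v_j|\le4$. Apply Proposition 3.3(iii) with $(-\infty,-1]$ on $\mathcal I_k^-\cap S_k$, with $[1,\infty)$ on $\mathcal I_k^-\setminus S_k$, and with $[-t/2,t/2]$ on both. This gives (20).

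Let $k=0$. All but $2mp^2+\log^8m$ indices have $\|B_j\|\le b\sqrt\kappa$ and $r_j^0\le1$. For these indices (15) gives $v_j=\sqrt\kappa+O(1)$. Consider a Gaussian variable with mean $v_j$ and variance one. For large $C_1$, its density on $[-2,2]$ and its probabilities of lying below $0$ and below $-1$ are all between $p/\rho$ and $p\rho$. The exceptional indices number at most $mF_1/8$, since $f_1^+\ge p^{3/2}$. Proposition 3.3(iii) again gives (19) and (20).

*Step 5: Closing the induction.* By (14) and (19),
$$\sum_{j\in J_{k+1}}(\psi_j^{k+1})^2\le4\Lambda_{k+1}^2mF_k.$$
Hence (18) gives
$$\max\{\eta_{k+1},\,\epsilon_{k+1}/\epsilon_k\}\le2\sigma\Lambda_{k+1}F_k^{1/2}\le\sigma/\Lambda_{k+1}.$$
Also $|S_{k+1}^c|\le\sum_{i\le k}|J_{i+1}|\le m/2$. This proves (a).

Put $t_k:=2\sigma\Lambda_{k+2}^2F_k^{1/2}\le1$. Then
$$\mathcal I_{k+1}^+\subseteq\{j:|z_j^{k+1}|\le t_k\epsilon_k\}. \tag{22}$$
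So (19) gives $|\mathcal I_{k+1}^+|\le(C\sigma+\frac12)mF_{k+1}$, which proves (c).

If $mf_{k+1}^-\ge\ell^2$, the first part of (20) gives $\epsilon_{k+1}/\epsilon_k\ge c\sigma(f_k^-)^{1/2}$. The second part and (14) then give
$$|\mathcal I_{k+1}^-|\ge c\sigma m(f_k^-)^{3/2}-\ell-\omega_{k+1}\ge(c\sigma\Lambda_{k+2}^2-1)\,mf_{k+1}^-\ge mf_{k+1}^- .$$
This proves (d).

*Step 6: The lower bound.* Let $0\le k<\theta-C_*\sigma$. For large $C_*$, (12) gives $mf_k^-\ge m^\sigma\ge\ell^2$. Applying (20) successively shows that $y^{k+1}\ne0$, so $T\ge k+2$. This is the lower bound in (ii). Moreover $c\,mf_k^-\le|J_{k+1}|\le3mf_k^+$, and (12) proves (iii).

*Step 7: The upper bound.* Let $k:=\lceil\theta+C_*\sigma\rceil\ge1$. For large $C_*$, (12) gives $mf_k^+\le m^{-\sigma}=o(1)$. Suppose the method has not stopped by time $k$. We show that $J_{k+1}$ is empty, except on an event of probability $o(1)$.

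First, $\Lambda_k\ge\ell$. If $\kappa\ge\sqrt{\log m}$, this holds because $\rho\ge\ell$. Otherwise $k\ge\theta\ge\log\log m$, and $\Lambda_k\ge(\log m)^{C_1\sqrt{\kappa_*}}\ge\ell$. By (14), the exceptional sets in (21) are therefore empty at times $k-1$ and $k$. With (22), this gives
$$J_{k+1}\subseteq\mathcal I_k^+\subseteq\{j:|z_j^k|\le t_{k-1}\epsilon_{k-1}\}.$$
When $k\ge2$, the last set is contained in $\mathcal I_{k-1}^+$.

If $k\ge2$, then (b) gives $\|Y_j^{k-1}\|\le2\Lambda_k/\sqrt N=o(1)$ on $\mathcal I_{k-1}^+$. So Lemma 3.4(i) applies at time $k-1$ to each of these at most $mF_{k-1}$ indices. If $k=1$, then $\theta\le1$, so $\kappa\ge\log m$ and Lemma 3.4(ii) applies to all $m$ indices. In both cases, the probability that $J_{k+1}\ne\emptyset$ is at most
$$Ct_{k-1}mF_{k-1}+o(1)\le m\Lambda_{k+1}^2F_{k-1}^{3/2}+o(1)\le mf_k^++m^{-1/2+o(1)}+o(1)=o(1).$$
Hence $T\le k+1$ with probability tending to one. □

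**Corollary 4.2 Thresholds and Proportional Dimension** *Let Assumption 2.2 hold with $\nu>0$ fixed, and let $m\to\infty$.*

*(i) If $n/(m\log m)\to\beta\in(0,\infty)$, then for each fixed $k\ge1$,*
$$\Pr(T\le k)\longrightarrow\begin{cases}1&\text{if }\beta>2(2/3)^{k-1},\\ 0&\text{if }\beta<2(2/3)^{k-1}.\end{cases}$$

*(ii) If $n/m$ tends to a finite limit larger than $\kappa_*$, then with probability tending to one,*
$$T=\frac{\log\log m}{\log(3/2)}+O(1),$$
*where the $O(1)$ term depends on that limit.*

**Proof** In both cases $N/n\to1$. In (i), $\sigma\to0$ and $\theta\to\log_{3/2}(2/\beta)$. In (ii), $\theta-\log_{3/2}\log m$ converges to a constant. Apply Theorem 4.1(ii). □

## 5 Conclusion

On Gaussian data whose dimension is at least a large constant multiple of the sample size, the finite Newton method started at the origin has an essentially deterministic termination time. With high probability the line search never shortens a step, and each iteration raises the fraction of exchanged points to roughly the power $3/2$. Below dimension $2m\log m$, each removal of a third of the features therefore costs about one more iteration. The resulting doubly logarithmic growth is consistent with the small counts reported in [9]. The theorem is asymptotic, however, and we have not computed $\kappa_*$. It does not cover smaller ratios $n/m$, general feature covariances or nonlinear kernels.
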